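\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of exact recoverability from densely corrupted observations via $\ell_1$ minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of a theorem of Nguyen and Tran: given $m \geq C\mu^2 k(\log n)^2$ random rows of an orthogonal matrix with coherence $\mu$, $\ell_1$-minimization recovers a $k$-sparse signal with random signs, even if a constant fraction of the measurements is grossly corrupted. The proof compares the objective function with its mean. It takes about a page and uses no dual certificate, no matrix inverse, no matrix concentration inequality and no concentration theorem for suprema. It also replaces $\mu^2$ by $\mu$. Errors with random signs may occupy any fixed fraction of the measurements below one. Errors with adversarial signs may occupy any fixed fraction below one half, which is sharp. One further lemma gives the refined form of the theorem for the whole range of the regularization parameter.
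\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, $\ell_1$-minimization, dense error correction, subsampled orthogonal matrix, symmetrization, contraction principle.
\end{IEEEkeywords}

\section{Introduction}

Compressed sensing recovers a sparse vector $x^\star \in \R^n$ from a small number of linear measurements by minimizing the $\ell_1$-norm \cite{CRT}, \cite{Donoho}. In a standard model, the measurement matrix $A_{\Omega\bullet}$ consists of the rows of an orthogonal matrix $A$ indexed by a random set $\Omega$ \cite{CR}. When sensors fail or a scene is occluded, some measurements are simply wrong, and one observes
\[
y = A_{\Omega\bullet}x^\star + e^\star ,
\]
where neither the support nor the size of $e^\star$ is known. Building on work of Wright and Ma for Gaussian matrices \cite{WM}, Nguyen and Tran \cite{NT} proved that the linear program
\begin{equation}\label{eq:lp}
\min_{x,e}\ \norm{x}_1 + \lambda\norm{e}_1 \qquad\text{subject to}\qquad y = A_{\Omega\bullet}x + e
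\end{equation}
returns $(x^\star,e^\star)$ even when a constant fraction of the entries of $e^\star$ is nonzero.

Their proof, like the proof by Li of a closely related theorem \cite{Li}, constructs a dual certificate and controls it with random matrix estimates. In this paper we show that both steps can be omitted.

\subsection{Motivating observation}

Suppose that all $n$ rows are observed and none is corrupted. Let $T$ be the support of $x^\star$ and $\varepsilon$ its sign vector. Moving from $x^\star$ to $x^\star+h$ lowers $\norm{x}_1$ by at most $|\inner{\varepsilon,h_T}|$ and costs $\lambda\norm{Ah}_1$. By orthogonality,
\[
|\inner{\varepsilon,h_T}| \leq \norm{A_{\bullet T}\,\varepsilon}_\infty \norm{Ah}_1 ,
\]
and the first factor is small because the signs are random. So this case is immediate. We will see that the fluctuations caused by subsampling and corruption are dominated by another sum with random signs, which is bounded in the same way.

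\subsection{Notations and organization of the paper}

All vectors and matrices are real, $[n]=\{1,\dots,n\}$, and $h_T$ is the restriction of $h$ to $T$. The spectral and Frobenius norms are $\norm{M}$ and $\norm{M}_F$. \emph{Random signs} are independent variables, uniform on $\{-1,1\}$ and independent of everything else. We assume $n\geq 3$ and $k \geq 1$, and abbreviate
\[
L=\log n, \qquad K=\mu k .
\]

Section \ref{sec:main} states the results and relates them to earlier work. Section \ref{sec:structure} reduces the main theorem to one deviation bound, which is proved in Section \ref{sec:deviation}. Section \ref{sec:large} treats the refined theorem and is not needed for the main one. Section \ref{sec:end} concludes.

\section{Main results}\label{sec:main}

\subsection{Sparse model}

We work throughout in the model of \cite{NT}. The $n\times n$ matrix $A$ satisfies $A^*A=I$ and $A_{ij}^2\leq\mu/n$, so that $\mu\geq1$.
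\begin{itemize}
\item The signal $x^\star$ has a fixed support $T$ of size $k$, and $\varepsilon=\sgn(x^\star_T)$ consists of random signs.
\item The set $\Omega$ is a uniformly random $m$-subset of $[n]$.
\item The error $e^\star$ is supported on a uniformly random $s$-subset $S$ of $\Omega$.
\end{itemize}
All magnitudes are arbitrary. We write $J=\Omega\setminus S$ for the set of clean rows. Recovery is \emph{exact} if $(x^\star,e^\star)$ is the unique solution of (\ref{eq:lp}).

\subsection{Exact recovery under gross errors}

\begin{thm}\label{thm:main}
Let $0<\theta\leq 1/24$ and $0<\delta\leq 1$, and suppose that
\[
\lambda=\theta\sqrt{\frac{n}{m\log n}}, \qquad m\geq \frac{9}{\theta^2\delta^2}\,\mu k(\log n)^2 .
\]
Then recovery is exact with probability at least $1-10/n$ in each of the following cases:
\begin{enumerate}
\item[(a)] $s\leq(1-\delta)m$, and $e^\star_S$ has random signs;
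\item[(b)] $s\leq(1-\delta)m/2$, simultaneously for all $e^\star$ supported on $S$.
\end{enumerate}
\end{thm}

The choice $\theta=1/(24\sqrt\mu)$ gives the main theorem of Nguyen and Tran \cite[Theorem 1]{NT}, in which $\lambda\sim\sqrt{n/(\mu m\log n)}$ and $m\geq C\mu^2k(\log n)^2$. Their corruption rate $0.9$ is case (a) with $\delta=0.1$. The choice $\theta=1/24$ saves a factor of $\mu$.

The two cases have to be separated. The text of \cite{NT} allows both the rate $0.9$ and arbitrary error signs. Its proof assumes random signs and then passes to fixed signs by a lemma that halves the rate. \emph{With fixed signs and $s\geq m/2$ the assertion is false, for every $\lambda$.} Indeed, let $A$ be a normalized Hadamard matrix whose first column is positive. Let $x^\star=(\varepsilon,0,\dots,0)$, and let $e^\star_i=n^{-1/2}$ on $S$. With probability $1/2$ we have $\varepsilon=-1$. Then $y$ vanishes on $S$, and the feasible pair $(0,y)$ has cost
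\[
\lambda(m-s)/\sqrt n \;<\; 1+\lambda s/\sqrt n \;=\; \norm{x^\star}_1+\lambda\norm{e^\star}_1 .
\]
Thus Theorem \ref{thm:main} covers every corruption rate that is possible under either reading.

Nguyen and Tran also state a refinement in which a larger $\lambda$ tolerates fewer errors and requires fewer measurements. We prove it in the following form.

\begin{thm}\label{thm:refined}
There is a numerical constant $C$ with the following property. Let $\gamma\in(0,1)$ and suppose that
\[
\lambda=\sqrt{\frac{n}{\gamma\mu m\log n}},\qquad
m\geq C\max\{\gamma\mu^2k(\log n)^2,\ \mu k\log n\},\qquad
s\leq\frac{\gamma m}{288}.
\]
Then, with probability at least $1-16/n$, recovery is exact for all $e^\star$ supported on $S$.
\end{thm}

This contains \cite[Theorem 2]{NT}, which has the same $\lambda$, allows $s\leq C_2\gamma m$ for a numerical constant $C_2$, and assumes
\[
m\geq C_1\mu^2\max\{\gamma(1-\gamma)^{-2}k(\log n)^2,\ k\log n,\ (\log n)^2\}.
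\]

\subsection{Stable recovery under both dense and gross errors}

The proof of Theorem \ref{thm:main} shows that the objective grows linearly away from the solution. Stability follows at once.

\begin{cor}\label{cor:stable}
Under the assumptions of Theorem \ref{thm:main} and with the same probability, the following holds. If $y=A_{\Omega\bullet}x^\star+e^\star+\nu$ with $\norm{\nu}_2\leq\eta$, then every minimizer $(\widehat x,\widehat e)$ of $\norm{x}_1+\lambda\norm{e}_1$ subject to $\norm{y-A_{\Omega\bullet}x-e}_2\leq\eta$ obeys $\norm{\widehat x-x^\star}_2\leq 4\theta\eta\sqrt{n/\log n}$.
\end{cor}

\subsection{Contribution and connections to previous works}

The proof in \cite{NT} passes to a Bernoulli model, randomizes the error signs, and builds two dual vectors by least squares. These are estimated with a Neumann series, a moment bound for the spectral norm and Talagrand's concentration inequality. The simplest alternative known to us is due to Li \cite[Theorem 1.2]{Li}, who treats independent rows with $m\geq C\mu k(\log n)^2$ and $s\leq cm/\mu$. He combines an inexact duality lemma, the golfing scheme of Gross \cite{Gross}, and three concentration lemmas from \cite{CP}, one of which rests on the matrix Bernstein inequality. Su \cite{Su} also uses golfing, for Fourier matrices of prime order. Zhang \textit{et al.} \cite{ZGLS} obtain uniform guarantees for other structured matrices, with more logarithmic factors. For Gaussian matrices, Karmalkar and Price \cite{KP} argue directly with the $\ell_1$ mass of the clean and corrupted rows, as we do here.

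Our tools for Theorem \ref{thm:main} are classical. Lemma \ref{lem:coupling} is Hoeffding's comparison of sampling with and without replacement \cite{Hoeffding}. Lemma \ref{lem:contraction} is the easiest case of the contraction principle \cite[Theorem 4.12]{LT}. Symmetrization and contraction are standard for $\ell_1$-penalized regression \cite{vdG}, \cite{BC}. The idea of following them by an orthogonal projection comes from the embedding of subspaces of $L_1$; see Talagrand \cite{Talagrand} and especially Cohen and Peng \cite{CoP}.

The contributions are as follows.

1) We measure the fluctuation of the objective in the norm (\ref{eq:norm}), which is the norm in which its mean grows. One scalar estimate then handles the clean and the corrupted rows, on and off the support, and also gives uniqueness.

2) We obtain Li's dependence on $\mu$ together with a corruption rate that does not depend on $\mu$. Adversarial signs need no separate argument in Theorem \ref{thm:main}.

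3) For Theorem \ref{thm:refined} we build a left inverse of the clean submatrix one row at a time. The construction is related to golfing, to the randomized Kaczmarz method \cite{SV} and to online debiasing \cite{DMST}. It uses a trace exponential as in \cite{AW}. Averaging a certificate over auxiliary orderings of the sample also appears in recent work on matrix completion \cite{Yan}. Our argument covers all $\gamma\in(0,1)$. The proof of Lemma 4 in \cite{NT} (Part 1, Case 2) uses the condition $k\leq C'\gamma m/(\mu\log n)$, which does not follow from the hypotheses when $\gamma$ is small.

\section{Structure of the proof}\label{sec:structure}

\subsection{Reduction to one inequality}

Let $a_i=(a_{ij})_j$ be $\sqrt n$ times the $i$th row of $A$, written as a column, and let $b_i=(a_i)_T$. Then
\begin{equation}\label{eq:iso}
\frac1n\sum_{i=1}^n a_ia_i^*=I,\qquad |a_{ij}|\leq\sqrt\mu,\qquad \norm{b_i}_2\leq\sqrt K .
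\end{equation}
In particular, for every $h\in\R^n$,
\begin{equation}\label{eq:expand}
h_T=\frac1n\sum_{l=1}^n\inner{a_l,h}\,b_l .
\end{equation}

Put $\beta=\lambda/\sqrt n$ and $\sigma_i=\sgn(e^\star_i)$. The feasible points of (\ref{eq:lp}) are the pairs $(x^\star+h,\ e^\star-A_{\Omega\bullet}h)$. Since $|t+u|\geq|t|+\sgn(t)u$, the cost of such a pair exceeds that of $(x^\star,e^\star)$ by at least
\begin{equation}\label{eq:D}
D(h)=\inner{\varepsilon,h_T}+\norm{h_{T^c}}_1+\beta\sum_{i\in J}|\inner{a_i,h}|-\beta\sum_{i\in S}\sigma_i\inner{a_i,h}.
\end{equation}
It therefore suffices to show that $D(h)>0$ for all $h\neq0$.

\subsection{A uniform deviation bound}

Define two norms on $\R^n$ by
\begin{equation}\label{eq:norm}
\ell(h)=\frac1n\sum_{l=1}^n|\inner{a_l,h}|,\qquad
\norm{h}_\circ=\norm{h_{T^c}}_1+\sqrt K\,\ell(h).
\end{equation}

\begin{prop}\label{prop:dev}
Let $m\geq KL$, let $R$ be a uniformly random $r$-subset of $[n]$ with $r\leq m$, and let $\xi_i$ be random signs. Let $Z(h)$ be any one of
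\[
\sum_{i\in R}\xi_i\inner{a_i,h},\qquad
\sum_{i\in R}|\inner{a_i,h}|-r\ell(h),\qquad
r\ell(h)-\sum_{i\in R}|\inner{a_i,h}| .
\]
With probability at least $1-4/n$, we have $Z(h)\leq6\sqrt{mL}\,\norm{h}_\circ$ for all $h\in\R^n$.
\end{prop}

We first show how the proposition gives the theorem. We use Hoeffding's inequality \cite{Hoeffding} in the following form: for random signs $\xi$ and a fixed vector $c$,
\begin{equation}\label{eq:hoeffding}
\Prob\big(|\inner{\xi,c}|>2\sqrt L\,\norm{c}_2\big)\leq 2n^{-2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By (\ref{eq:hoeffding}), $\max_l|\inner{\varepsilon,b_l}|\leq2\sqrt{KL}$ with probability at least $1-2/n$. Then (\ref{eq:expand}) gives
\[
|\inner{\varepsilon,h_T}|\leq 2\sqrt{KL}\,\ell(h)\qquad\text{for all } h .
\]
Each of $J$ and $S$ is a uniformly random subset of $[n]$ of its size. Apply Proposition \ref{prop:dev} to $J$ with the third expression. Apply it to $S$ with the first expression in case (a), and with the second in case (b). We have $m-s\geq\delta m$ in case (a) and $m-2s\geq\delta m$ in case (b). So in both cases, with probability at least $1-8/n$,
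\[
\sum_{i\in J}|\inner{a_i,h}|-\sum_{i\in S}\sigma_i\inner{a_i,h}\geq\delta m\,\ell(h)-12\sqrt{mL}\,\norm{h}_\circ\qquad\text{for all } h .
\]
In case (b) this holds for all sign patterns at once. Since $\beta=\theta/\sqrt{mL}$, the hypotheses say that $\beta\delta m\geq3\sqrt{KL}$ and $12\beta\sqrt{mL}\leq1/2$. Hence
\begin{equation}\label{eq:growth}
D(h)\geq\norm{h_{T^c}}_1+\sqrt{KL}\,\ell(h)-\tfrac12\norm{h}_\circ\geq\tfrac12\norm{h}_\circ ,
\end{equation}
which is positive for $h\neq0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stable}]
Let $h=\widehat x-x^\star$. Feasibility gives $\norm{\widehat e-(e^\star-A_{\Omega\bullet}h)}_1\leq2\eta\sqrt m$, and $(\widehat x,\widehat e)$ costs no more than $(x^\star,e^\star)$. Thus $D(h)\leq2\lambda\eta\sqrt m$. Now use (\ref{eq:growth}) and the bound $\norm{h}_2\leq\norm{h}_\circ$, which follows from (\ref{eq:expand}).
\end{proof}

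\section{Proof of the deviation bound}\label{sec:deviation}

\subsection{Auxiliary lemmas}

Let $X$ be a sum of independent centered variables, or more generally of martingale differences. Suppose that each term is at most $B$ in absolute value, and that the conditional variances are bounded by constants with sum at most $V$. Applying $e^x\leq1+x+x^2$, valid for $|x|\leq1$, to one term at a time gives
\begin{equation}\label{eq:mgf}
\E e^{\tau X}\leq e^{V\tau^2}\qquad\text{for }|\tau|\leq1/B .
\end{equation}

\begin{lem}\label{lem:coupling}
A uniformly random $r$-subset $R$ of a finite set $U$ can be coupled with independent uniform draws $i_1,\dots,i_r$ from $U$ so that all draws lie in $R$ and, given $R$, each element of $R$ is drawn once on average. Consequently, for every function $f$ on $U$,
\begin{equation}\label{eq:coupling}
\sum_{i\in R}f(i)=\E\Big[\sum_{t=1}^r f(i_t)\,\Big|\,R\Big].
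\end{equation}
Moreover, if $|\phi|\leq B$ on $U$ and $\xi_i$ are random signs, then (\ref{eq:mgf}) holds for $X=\sum_{i\in R}\xi_i\phi(i)$ with $V=\frac{r}{|U|}\sum_{i\in U}\phi(i)^2$.
\end{lem}

\begin{proof}
Make the draws first, and enlarge the set of drawn elements uniformly at random to an $r$-set $R$. The joint law is invariant under permutations of $U$. So $R$ is uniform and, given $R$, its elements have equal expected multiplicities, which add up to $r$. For the last claim, apply (\ref{eq:coupling}) to $f=\log\cosh(\tau\phi)$. By Jensen's inequality,
\[
\E e^{\tau X}=\E\exp\sum_{i\in R}f(i)\leq\big(\E\cosh(\tau\phi(i_1))\big)^r\leq e^{V\tau^2}. \qedhere
\]
\end{proof}

\begin{lem}\label{lem:contraction}
Let $f,u_1,\dots,u_r$ be bounded real functions on a common set, let $\xi_t$ be random signs, and let $F$ be nondecreasing. Then
\[
\E F\Big(\sup\Big[f+\sum_t\xi_t|u_t|\Big]\Big)\leq\E F\Big(\sup\Big[f+\sum_t\xi_tu_t\Big]\Big).
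\]
\end{lem}

\begin{proof}
Remove the absolute values one at a time, conditioning on the other signs and absorbing their terms into $f$. This reduces the claim to $r=1$. The supremum on the right then takes the two equally likely values $z_\pm=\sup(f\pm u_1)$. The one on the left takes the values $\sup(f+|u_1|)=\max(z_+,z_-)$ and $\sup(f-|u_1|)\leq\min(z_+,z_-)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:dev}}

\begin{proof}
By (\ref{eq:expand}),
\begin{equation}\label{eq:atoms}
\inner{a_i,h}=\sum_{j\notin T}h_j\,a_{ij}+\sum_{l=1}^n\frac{\sqrt K\inner{a_l,h}}{n}\cdot\frac{\inner{b_i,b_l}}{\sqrt K}.
\end{equation}
As a function of $i$, this is a combination of at most $2n$ fixed functions $\phi$, namely $a_{ij}$ for $j\notin T$ and $\inner{b_i,b_l}/\sqrt K$ for $l\in[n]$. The absolute values of the coefficients add up to $\norm{h}_\circ$. By (\ref{eq:iso}), each $\phi$ is bounded by $\sqrt K$ and has mean square at most $1$ on $[n]$.

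Take the draws $i_t$ of Lemma \ref{lem:coupling} and put $\tau=\sqrt{L/m}\leq1/\sqrt K$. All suprema below are over $\norm{h}_\circ\leq1$. By (\ref{eq:atoms}) and (\ref{eq:mgf}),
\begin{equation}\label{eq:linear}
\E\exp\Big(\tau\sup_h\sum_t\xi_t\inner{a_{i_t},h}\Big)
\leq\sum_{\phi,\,\pm}\E\exp\Big(\pm\tau\sum_t\xi_t\phi(i_t)\Big)\leq4ne^{m\tau^2}=4n^2 .
\end{equation}
We claim that, for each of the three expressions,
\begin{equation}\label{eq:claim}
\E\exp\Big(\frac\tau2\sup_hZ(h)\Big)\leq4n^2 .
\end{equation}
By the last part of Lemma \ref{lem:coupling}, the computation (\ref{eq:linear}) also applies to the sum over $R$. This proves (\ref{eq:claim}) for the first expression, because the supremum is nonnegative.

For the other two, let $i'_t$ be fresh independent uniform draws, and put $\Delta_t(h)=|\inner{a_{i_t},h}|-|\inner{a_{i'_t},h}|$. By (\ref{eq:coupling}), $Z(h)=\pm\E[\sum_t\Delta_t(h)\mid R]$. The functions $\Delta_t$ are independent and symmetric, so multiplying them by random signs does not change their joint law. Therefore
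\[
\E\exp\Big(\frac\tau2\sup_hZ(h)\Big)
\leq\E\exp\Big(\frac\tau2\sup_h\sum_t\xi_t\Delta_t(h)\Big)
\leq\E\exp\Big(\tau\sup_h\sum_t\xi_t|\inner{a_{i_t},h}|\Big).
\]
The first step is Jensen's inequality. The second bounds the supremum by a sum of two identically distributed suprema and uses the Cauchy--Schwarz inequality. Lemma \ref{lem:contraction} removes the absolute values, and (\ref{eq:linear}) then gives (\ref{eq:claim}).

Finally, by Markov's inequality, $\Prob(\sup_hZ(h)>6\sqrt{mL})\leq4n^2e^{-3L}=4/n$.
\end{proof}

The proof of Theorem \ref{thm:main} is now complete.

\section{Proof of Theorem \ref{thm:refined}: Dealing with large $\lambda$}\label{sec:large}

When $\lambda$ is large, the fluctuation term in (\ref{eq:growth}) can no longer be absorbed. We therefore replace (\ref{eq:expand}) by an expansion that uses only the clean rows. The one additional result we quote is the Golden--Thompson inequality \cite{Golden}, \cite{Thompson}: $\tr e^{X+Y}\leq\tr(e^Xe^Y)$ for symmetric matrices $X$ and $Y$.

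\subsection{Preliminary result}

\begin{lem}\label{lem:inverse}
Let $J$ be a uniformly random $N$-subset of $[n]$, where $N\geq C_0KL$ and $C_0$ is a sufficiently large numerical constant. There are vectors $v_i\in\R^k$ for $i\in J$, determined by $J$, with $\norm{v_i}_2\leq16\sqrt K/N$ and the following properties.
\begin{enumerate}
\item[(i)] With probability at least $1-1/n$, we have $\sum_{i\in J}v_ib_i^*=I$.
\item[(ii)] Put $d_j=\sum_{i\in J}a_{ij}v_i$. For each fixed $j\notin T$ and each fixed $g$ with $\norm{g}_2\leq\sqrt k$, we have $|\inner{d_j,g}|\leq1/2$ with probability at least $1-n^{-3}$.
\end{enumerate}
\end{lem}

\begin{proof}
Take the draws $i_1,\dots,i_N$ of Lemma \ref{lem:coupling}. Put $\alpha=N/(32K)\geq1$ and define $k\times k$ matrices by
\[
M_0=\alpha I,\qquad M_t=M_{t-1}-\frac1{4K}H_tb_{i_t}b_{i_t}^*,
\]
where $H_t$ is obtained from $M_{t-1}$ by applying $\tanh$ to its singular values. Thus $\norm{H_t}\leq1$, and $H_t$ depends only on the earlier draws.

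\emph{Step 1: $M_N$ is small.} Write $\widetilde M=\left(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right)$. Even functions of $\widetilde M$ are block diagonal, and odd functions have zero diagonal blocks. Let
\[
\Phi(M)=\tr(e^{\widetilde M}-I)=\tr(\cosh\widetilde M-I)\geq\norm{M}_F^2 .
\]
Condition on the past, and write $M=M_{t-1}$, $H=H_t$ and $X=M_{t-1}-M_t$. By (\ref{eq:iso}) we have $\norm{X}\leq1/4$, $\E XX^*\preceq HH^*/(16K)$ and $\E X^*X\preceq I/(16K)$. Also $\norm{H}_F\leq\norm{M}_F$. Hence
\[
\E\widetilde X=\frac{\tanh\widetilde M}{4K},\qquad
\E\widetilde X^2\preceq\frac{I}{16K},\qquad
\E\tr\widetilde X^2\leq\frac{2\norm{H}_F^2}{16K}\leq\frac{2\Phi(M)}{16K}.
\]
Use the Golden--Thompson inequality with $e^{-\widetilde X}\preceq I-\widetilde X+\widetilde X^2$, and then the inequality $\tanh x\sinh x\geq\cosh x-1$:
\begin{align*}
\E\Phi(M-X)&\leq\Phi(M)-\E\tr(\widetilde X\sinh\widetilde M)+\E\tr\big(\widetilde X^2(\cosh\widetilde M-I)\big)+\E\tr\widetilde X^2\\
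&\leq\Big(1-\frac1{4K}+\frac1{16K}+\frac2{16K}\Big)\Phi(M)=\Big(1-\frac1{16K}\Big)\Phi(M).
\end{align*}
Since $\Phi(M_0)\leq ke^\alpha$, iteration gives $\E\norm{M_N}_F^2\leq ke^{-\alpha}$.

\emph{Step 2: averaging over the draws.} For $i\in J$, let
\[
w_i=\frac8N\,\E\Big[\sum_{t:\,i_t=i}H_tb_i\,\Big|\,J\Big],
\qquad\text{so that}\qquad
Q:=I-\sum_{i\in J}w_ib_i^*=\frac1\alpha\,\E[M_N\mid J].
\]
Lemma \ref{lem:coupling} gives $\norm{w_i}_2\leq8\sqrt K/N$, and Jensen's inequality gives $\E\norm{Q}^2\leq ke^{-\alpha}$. For $j$ and $g$ as in (ii),
\[
W:=\sum_{i\in J}a_{ij}\inner{w_i,g}=\E\Big[\sum_{t=1}^N\frac8N\,a_{i_tj}\inner{H_tb_{i_t},g}\,\Big|\,J\Big].
\]
The terms of the last sum are martingale differences with respect to the draws, because $\sum_{i=1}^na_{ij}b_i=0$. They are bounded by $8K/N$ and have conditional variances at most $64K/N^2$. Jensen's inequality, (\ref{eq:mgf}) with $\tau=\pm N/(512K)$, and Markov's inequality give
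\[
\Prob(|W|>1/4)\leq2e^{-N/(4096K)}\leq n^{-3}.
\]

\emph{Step 3: removing the residual.} If $\norm{Q}\leq1/(64K)$, put $v_i=(I-Q)^{-1}w_i$. Otherwise put $v_i=0$, so that $d_j=0$. The second case has probability at most $(64K)^2ke^{-\alpha}$. This is at most $1/n$ for large $C_0$, since $k\leq K\leq n$. Thus (i) holds.

In the first case $\norm{(I-Q)^{-1}-I}\leq1/(32K)$. This gives the bound on $\norm{v_i}_2$, and also
\[
|\inner{d_j,g}-W|\leq\frac1{32K}\cdot8\sqrt{\mu K}\cdot\sqrt k=\frac14 ,
\]
which proves (ii).
\end{proof}

\subsection{Main proof}

\begin{proof}[Part 1: random error signs]
Suppose first that the $\sigma_l$ are random signs and that $s\leq\gamma m/144$. Apply Lemma \ref{lem:inverse} with $N=m-s\geq m/2$. On the event in (i), every $h$ satisfies
\begin{equation}\label{eq:expand2}
h_T=\sum_{i\in J}\inner{a_i,h}\,v_i-\sum_{j\notin T}h_jd_j .
\end{equation}
Substitution in (\ref{eq:D}) gives
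\[
D(h)=\sum_{i\in J}\big(\beta|\inner{a_i,h}|+p_i\inner{a_i,h}\big)+\sum_{j\notin T}\big(|h_j|-q_jh_j\big),
\]
where $\beta=(\gamma\mu mL)^{-1/2}$ and
\[
p_i=\inner{v_i,\varepsilon}-\beta\sum_{l\in S}\sigma_l\inner{v_i,b_l},\qquad
q_j=\inner{d_j,\varepsilon}+\beta\sum_{l\in S}\sigma_l\big(a_{lj}-\inner{d_j,b_l}\big).
\]
We bound the four terms, taking $C$ large. Each failure probability below includes the union bound over all indices.
\begin{enumerate}
\item By (\ref{eq:hoeffding}) and $m\geq C\gamma\mu KL^2$, we have $|\inner{v_i,\varepsilon}|\leq64\sqrt{KL}/m\leq\beta/2$, except with probability $2/n$.

\item Given $J$, the set $S$ is a uniformly random $s$-subset of $[n]\setminus J$. We may assume $s\geq1$, and then $s/(n-N)\leq m/n$. So the last part of Lemma \ref{lem:coupling} applies to $\phi(l)=\inner{v_i,b_l}$, with $B=32K/m$ and $V\leq m\norm{v_i}_2^2\leq2^{10}K/m$. Taking $\tau=\pm m/(2^{13}K)$ shows that $|\sum_{l\in S}\sigma_l\inner{v_i,b_l}|\leq1/4$, except with probability $2n\exp(-m/(2^{16}K))\leq2/n$.

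\item Apply (ii) to $g=\varepsilon$, which is independent of $J$, and to $g=b_l/\sqrt\mu$ for every $l\in[n]$. There are $(n-k)(n+1)\leq n^2$ pairs $(j,g)$. Hence $|\inner{d_j,\varepsilon}|\leq1/2$ and $|\inner{d_j,b_l}|\leq\sqrt\mu/2$, except with probability $1/n$.

\item Condition on $(J,S,\varepsilon)$, and assume the bounds in 3). By (\ref{eq:hoeffding}), the second term of $q_j$ has absolute value at most $3\beta\sqrt{\mu sL}=3\sqrt{s/(\gamma m)}\leq1/4$, except with probability $2/n$.
\end{enumerate}
Thus, with probability at least $1-8/n$, the identity (\ref{eq:expand2}) holds and $|p_i|\leq3\beta/4$, $|q_j|\leq3/4$ for all $i\in J$ and $j\notin T$. Then $D(h)>0$ unless $h_{T^c}=0$ and $\inner{a_i,h}=0$ for all $i\in J$. In that case $h=0$ by (\ref{eq:expand2}).
\end{proof}

\begin{proof}[Part 2: arbitrary error signs]
We use a variant of the derandomization in \cite{CLMW}. Let $s\leq\gamma m/288$, and apply Part 1 to a uniformly random $2s$-subset $S'$ of $\Omega$ carrying random signs $\xi_l$. Then apply Lemma \ref{lem:contraction} to $-D$ on the unit sphere, with $F$ the indicator of $[0,\infty)$. It shows that, with probability at least $1-8/n$,
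\begin{equation}\label{eq:derand}
\inner{\varepsilon,h_T}+\norm{h_{T^c}}_1+\beta\sum_{i\in\Omega\setminus S'}|\inner{a_i,h}|-\beta\sum_{l\in S'}\xi_l|\inner{a_l,h}|>0\qquad\text{for all }h\neq0 .
\end{equation}
Condition on the event that at least $s$ of the signs $\xi_l$ equal $+1$. This event has probability at least $1/2$, so (\ref{eq:derand}) now fails with probability at most $16/n$. Choose an $s$-set $S$ uniformly among the indices with $\xi_l=+1$. By symmetry, $(\varepsilon,\Omega,S)$ has the law prescribed by the model. For every $e^\star$ supported on $S$, the corresponding $D(h)$ is at least the left side of (\ref{eq:derand}), term by term. This proves Theorem \ref{thm:refined}.
\end{proof}

\section{Discussion and conclusion}\label{sec:end}

The main theorem follows from the decomposition (\ref{eq:atoms}) and a union bound over at most $2n$ scalar sums. The choice of norm is what makes this sufficient. The usual contraction argument bounds the fluctuation by a multiple of $\sqrt{mL}\,\norm{h}_1$. Since $\norm{h_T}_1$ can be as large as $k\,\ell(h)$ even when $\mu=1$, that route requires a number of measurements quadratic in $k$. Expanding $h_T$ by (\ref{eq:expand}) replaces $\norm{h_T}_1$ by $\sqrt{\mu k}\,\ell(h)$ and makes the requirement linear.

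The proof of Theorem \ref{thm:refined} does use a dual certificate, namely the coefficients $p_i$ and $q_j$. We do not know whether the direct comparison with the mean can also be made to work for large $\lambda$ with only $C\mu k\log n$ measurements.

\end{document}
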